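# The chance level of selective support vector machines on time windows

Claude

*Autonomous unpublished manuscript*

**Abstract** A selective support vector machine may pick one pattern vector from each labeled set. In its motivating application, a set consists of $t$ consecutive recordings. We ask how accurate a linear selective classifier can be when the recordings are stationary Gaussian noise and the labels are coin flips. If recordings more than $r$ steps apart are independent, the smallest possible error is an explicit product of sines, up to a factor $e^{O(t)}$ that is uniform in $r$ and in the dimension. The bound is attained on sliding windows of white noise by a filter whose zeros are equally spaced on an arc. Equivalently, we find the least persistence probability of an $r$-dependent stationary Gaussian sequence. It has order $r^{-t(t-1)/2}$ for fixed $t$, and equals $\exp(-(0.639\ldots+o(1))t^2)$ for $r=t$. To the same precision, we determine how many noise trials can be made linearly separable by selection. For sliding windows of $d$ samples and fixed $t$, this number has order $d^{1+t(t-1)/2}$. A choice among three shifts thus raises it from Cover's $2d$ to order $d^4$.

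**Keywords** Classification · Support vector machines · Persistence probability · Orthogonal polynomials on the unit circle

## 1 Introduction

A support vector machine (SVM) separates two classes of pattern vectors by a hyperplane of maximum margin (Vapnik 1995). Seref et al. (2008) introduced a selective version, in which each example is a set of $t$ vectors and only one of them has to be classified. Their purpose was to cope with uncertain timing in neural data, so each set was a short time window. Selection raises accuracy even when the labels carry no information, and they estimated this effect by rerunning their method on random labels. The general danger of selecting and evaluating on the same data is discussed by Kriegeskorte et al. (2009).

We ask how high such a baseline can be. For $t$ independent standard Gaussian vectors, the best hyperplane fails on a fraction $2^{-t}$ of the sets. The number of such sets that can be separated grows linearly with the dimension, by Cover (1965) for $t=1$ and by the VC bounds of Sabato and Tishby (2012) for fixed $t$. Overlapping recordings share most of their information, so one might expect them to offer less choice. In fact they offer much more, because a hyperplane can act as a filter that forces the scores in a window to change sign.

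The question leads to the *persistence probability*, the probability that a stationary Gaussian sequence stays on one side of zero for $t$ steps. For first differences of white noise it equals $1/(t+1)!$ (Majumdar and Dhar 2001). Krishna and Krishnapur (2016) and Feldheim et al. (2020, 2021) obtain rates $e^{-\Theta(t\log t)}$ and $e^{-\Theta(t^2)}$ when the spectrum has, respectively, a zero or a gap at the origin. These results concern a given spectrum or gap, and their constants depend on it. A classifier chooses its spectrum, so we need the minimum over all filters of a given length. Alon and Feldheim (2014) study this extremal question for arbitrary measurable functions of a sliding window, where the bounds are of tower type. We know of no earlier solution for linear functions.

We solve the linear problem up to a factor $e^{O(t)}$, for all filter lengths and all $t$. The main step shows that the quadrature nodes associated with a short filter cannot be close together, and that the most crowded configuration allowed is extremal. We then show that the selective SVM reaches this error on noise, and we locate the sample size at which perfect separation ends.

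Section 2 reviews the selective SVM, and Sect. 3 formulates the problem. Section 4 bounds the error of every hyperplane from below. Section 5 gives a selection method that meets the bound, and the main result is Theorem 5.3. Section 6 treats finite samples, and Sect. 7 concludes.

## 2 Selective support vector machines

Let $\mathbf X_i=\{\mathbf x_{i,0},\dots,\mathbf x_{i,t-1}\}\subset\mathbb R^d$ have label $y_i\in\{1,-1\}$, for $i=1,\dots,n$. After the binary and slack variables are eliminated, the problem of Seref et al. (2008) reads

$$\min_{\mathbf w,b}\quad \frac12\|\mathbf w\|^2+\frac C2\sum_{i=1}^n\Big(1-\max_k\,y_i(\langle\mathbf w,\mathbf x_{i,k}\rangle+b)\Big)_+^2 .\tag{1}$$

A selection $k_1,\dots,k_n$ is *separable* if some $(\mathbf w,b)$ satisfies $y_i(\langle\mathbf w,\mathbf x_{i,k_i}\rangle+b)>0$ for every $i$. For a random labeled set, the *selective error* is the probability that no choice is classified correctly:

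$$\operatorname{err}(\mathbf w,b)=\mathbb P\big(y(\langle\mathbf w,\mathbf x_k\rangle+b)\le0\ \text{ for }k=0,\dots,t-1\big).$$

## 3 A chance level problem

Throughout, $r\ge1$, $t\ge2$ and $N=r+t$.

**Definition 3.1** (Noise trials) Let $(\mathbf x_k)_{k\in\mathbb Z}$ be a centered stationary Gaussian sequence in $\mathbb R^d$. A noise trial is the set $\{\mathbf x_0,\dots,\mathbf x_{t-1}\}$ with an independent uniform label. The noise has *range $r$* if $\operatorname{Cov}(\mathbf x_k,\mathbf x_l)=0$ for $|k-l|>r$.

**Definition 3.2** (Sliding windows) Let $(\eta_l)$ be a centered stationary Gaussian sequence with $h$ channels. Assume that the covariance matrix of the *record* $(\eta_0,\dots,\eta_{N-1})\in\mathbb R^{hN}$ lies between $I$ and $\kappa I$. The sliding windows are $\mathbf x_k=(\eta_k,\dots,\eta_{k+r})\in\mathbb R^d$, where $d=h(r+1)$.

Sliding windows of white noise have $\kappa=1$ and range $r$. They also arise as single-time recordings, when $r+1$ electrodes receive one source with successive delays.

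The letters $c$ and $K$ denote positive constants that depend only on $\kappa$ and may change from line to line. For noise of range $r$ they are absolute.

Put $s_j=2\sin(\pi j/N)$. The answer to our question will be

$$F=F(r,t)=\Big(\frac{N}{rt^2}\Big)^{t/2}\ \prod_{j=1}^{t-1}s_j^{\,2t-3j}.\tag{2}$$

**Proposition 3.3**

1. *For fixed $t$, $F=\Theta(r^{-t(t-1)/2})$.*
2. *For fixed $r$, $F=t^{-rt}e^{O(t)}$.*
3. *If $t\to\infty$ and $t/N\to\tau\in(0,1)$, then*
$$-\frac{\log F}{t^2}\to J(\tau)=\int_0^1(3x-2)\log(2\sin\pi\tau x)\,dx .$$
*In particular, $J(1/2)=\frac{21}{4\pi^2}\sum_{k\ge1}k^{-3}=0.639\ldots$*

*Proof* In the first case each $s_j$ has order $1/r$, and the exponents sum to $t(t-1)/2$.

For the second, $\prod_{j=1}^{N-1}s_j=N$ and $s_j=s_{N-j}$ give $\prod_{j=1}^{N-1}s_j^{2t-3j}=N^{2t-3N/2}$. This cancels the prefactor in (2) up to $e^{O(t)}$. Each of the $r$ extra factors with $j\ge t$ equals $t^te^{O(t)}$.

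The third statement is a Riemann sum. Inserting $\log(2\sin(\theta/2))=-\sum_{k\ge1} k^{-1}\cos k\theta$ gives $J(1/2)=6\pi^{-2}\sum_{k\text{ odd}}k^{-3}$. □

We need a second form of (2). For $0\le k\le m<N$ let

$${m\brack k}=\frac{s_ms_{m-1}\cdots s_{m-k+1}}{s_1\cdots s_k},\qquad \Delta_m=\prod_{j=1}^{m-1}s_j^{m-j}.$$

The $q$-binomial theorem gives

$$\prod_{j=1}^m\big(z+e^{\mathrm i\pi(2j-m-1)/N}\big)=\sum_{k=0}^m{m\brack k}z^k,\tag{3}$$

and $\Delta_m$ is the product of the pairwise distances between the zeros of this polynomial. Write $\beta_k={t\brack k}$ and $A_k={t-1\brack k}$. Products over $k$ always run from $0$ to $t-1$. Since $\prod_kA_k=\prod_{j=1}^{t-1}s_j^{2j-t}$,

$$F=\Big(\frac{N}{rt^2}\Big)^{t/2}\frac{\Delta_t}{\prod_kA_k}.\tag{4}$$

**Lemma 3.4** *For $0\le k<t$ put $k'=\min(k,t-1-k)$ and*

$$a_k=\sum_{i=0}^k(t-2i)\beta_i,\qquad R_k=\sum_{i=0}^{k'}\beta_i^2 .$$

*Then $\frac2\pi tA_k\le a_k\le2tA_k$, $\ R_k\le4^t$, and $\prod_kR_k\le(Kr/N)^t\prod_kA_k^2$.*

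*Proof* The sequences $a_k$, $A_k$ and $R_k$ are invariant under $k\mapsto t-1-k$, so let $k=k'$. We use

$$2\pi\, j(N-j)/N^2\le s_j\le8\,j(N-j)/N^2\qquad(0\le j\le N).\tag{5}$$

With $A_{-1}=0$, we have for $i\le k$

$$s_t(A_i-A_{i-1})=\beta_i(s_{t-i}-s_i)=4\beta_i\sin\frac{\pi r}{2N}\,\sin\frac{\pi(t-2i)}{2N}.$$

The right side lies between $4$ and $\pi^2$ times $r(t-2i)\beta_i/N^2$. Summing over $i$ and applying (5) to $s_t$ gives the bounds on $a_k$. By (3), $\beta_i\le\binom ti$, so $R_k\le4^t$.

For $1\le i\le k$ we have $i\le t-i+1\le N-i$, so $\beta_i/\beta_{i-1}=s_{t-i+1}/s_i\ge1$. Hence $R_k\le\beta_ka_k/(t-2k)$. Also, by (5),

$$\frac{\beta_k}{A_k}=\frac{s_t}{s_{t-k}}\le\frac8\pi\cdot\frac r{r+k}\le\frac8\pi\cdot\frac rN\cdot\frac{t+1}{k+1}.$$

Thus, for every $0\le k<t$,

$$R_k\le\frac{16}\pi\cdot\frac rN\cdot\frac{t(t+1)}{(k'+1)(t-2k')}\,A_k^2 .$$

The last claim follows from $\prod_k(k'+1)\ge2^{-t}t!$ and $\prod_k(t-2k')\ge t!$. □

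## 4 A lower bound for all hyperplanes

A *weight* is a nonzero, nonnegative, even trigonometric polynomial $\rho$ of degree at most $r$. It defines a norm on polynomials by

$$\|f\|_\rho^2=\frac1{2\pi}\int_0^{2\pi}|f(e^{\mathrm i\theta})|^2\rho(\theta)\,d\theta .$$

Let $T_m$ be the Gram matrix of $1,z,\dots,z^{m-1}$, and put $T=T_t$. Unless they vanish identically, the scores $S=(\langle\mathbf w,\mathbf x_k\rangle)_{0\le k<t}$ satisfy

$$T\preceq\operatorname{Cov}S\preceq\kappa T\tag{6}$$

for some weight. For noise of range $r$, take their spectral density and $\kappa=1$. For sliding windows, read $\mathbf w$ as $h$ polynomials $w_1,\dots,w_h$ of degree at most $r$ and take $\rho=\sum_j|w_j|^2$. Indeed, $\sum_k f_kS_k$ is then the inner product of the record with the coefficient vector of $f\mathbf w=(fw_1,\dots,fw_h)$.

Call a monic polynomial *separated* if its zeros are simple, lie on the unit circle, and have pairwise angular distances at least $2\pi/N$. For such a polynomial $B$ with zeros $\zeta_1,\dots,\zeta_m$, write $B_j=B/(z-\zeta_j)$. The coefficient matrix of the $B_j$, multiplied by the Vandermonde matrix of the zeros, is $\operatorname{diag}(B'(\zeta_j))$. Its determinant therefore has modulus $\prod_{i<j}|\zeta_i-\zeta_j|$. Consequently, if the $B_j$ are orthogonal,

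$$\det T_m\,\prod_{i<j}|\zeta_i-\zeta_j|^2=\prod_{j=1}^m\|B_j\|_\rho^2 .\tag{7}$$

The coefficient bound in the next lemma is due to Suffridge (1976). We include a short proof.

**Lemma 4.1** *If $B=\sum_k p_kz^k$ is separated and has degree $m<N$, then $|p_k|\le{m\brack k}$ and $\prod_{i<j}|\zeta_i-\zeta_j|\ge\Delta_m$.*

*Proof* We use induction on $m$. The cases $m=0$ and $k=m$ are trivial. Let $\omega=e^{2\pi\mathrm i/N}$. Lagrange interpolation gives

$$\omega^mB(z)-B(\omega z)=\sum_jc_jB_j(z),\qquad-\frac{c_j}{\zeta_j}=(\omega-1)\prod_{l\ne j}\frac{\omega\zeta_j-\zeta_l}{\zeta_j-\zeta_l}.$$

Write $\zeta_j/\zeta_l=e^{2\mathrm i\varphi}$ with $\pi/N\le\varphi\le\pi-\pi/N$. The corresponding factor is $e^{\mathrm i\pi/N}\sin(\varphi+\pi/N)/\sin\varphi$, a nonnegative multiple of $e^{\mathrm i\pi/N}$. So all the numbers $-c_j/\zeta_j$ lie on one ray. Setting $z=0$ shows that they sum to $\omega^m-1$, whence $\sum_j|c_j|=s_m$. Each $B_j$ is separated, so comparing coefficients gives $s_{m-k}|p_k|\le s_m{m-1\brack k}$, as required.

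The angular gaps between consecutive zeros are at least $2\pi/N$ and sum to $2\pi$, so they range over a simplex. Since $\log\sin$ is concave, $\sum_{i<j}\log|\zeta_i-\zeta_j|$ is a concave function of the gaps. Its minimum is attained at a vertex. There all gaps but one equal $2\pi/N$, and the value is $\log\Delta_m$. □

We recall some facts about orthogonal polynomials (Simon 2005, Chaps. 1 and 2). The monic orthogonal polynomial $\Phi_m$ of $\rho$ has real coefficients, and its zeros lie in the open unit disc. Let $E_m=\|\Phi_m\|_\rho$ and $\Phi_m^*(z)=z^m\Phi_m(1/z)$. Then $\det T_m=E_0^2\cdots E_{m-1}^2$. For each $m\ge1$ there is $\alpha\in(-1,1)$ with

$$\Phi_m=z\Phi_{m-1}-\alpha\Phi_{m-1}^*,\qquad E_m^2=(1-\alpha^2)E_{m-1}^2.\tag{8}$$

The reproducing kernel $H_m(z,\zeta)=\sum_{k,l}(T_m^{-1})_{kl}z^k\bar\zeta^{\,l}$ satisfies the Christoffel–Darboux formula

$$E_{m-1}^2(1-z\bar\zeta)H_m(z,\zeta)=\Phi^*_{m-1}(z)\overline{\Phi^*_{m-1}(\zeta)}-z\Phi_{m-1}(z)\,\overline{\zeta\Phi_{m-1}(\zeta)}.\tag{9}$$

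The orthogonality in the next lemma is the classical Szegő quadrature (Jones et al. 1989). The separation is where the degree of the weight enters.

**Lemma 4.2** *For $1\le m\le t$ and either sign, $B=z\Phi_{m-1}\pm\Phi_{m-1}^*$ is separated, and its factors $B_j$ are pairwise orthogonal.*

*Proof* The quotient $z\Phi_{m-1}/\Phi_{m-1}^*$ is a Blaschke product of degree $m$, so the zeros of $B$ lie on the circle. At a zero $\zeta$, (9) shows that $H_m(z,\zeta)$ is a nonzero multiple of $B(z)/(z-\zeta)$. Since $H_m(\zeta,\zeta)>0$, the zero is simple. The reproducing property gives the orthogonality.

Take two zeros $\zeta_1,\zeta_2=e^{\mathrm i(\psi\pm\varphi)}$ with $0<\varphi\le\pi/2$. Let

$$\tilde\rho=\Big|\frac{B}{(z-\zeta_1)(z-\zeta_2)}\Big|^2\rho .$$

This is a nonzero, nonnegative trigonometric polynomial of degree at most $N-2$. For $z=e^{\mathrm i\theta}$,

$$(z-\zeta_1)\overline{(z-\zeta_2)}=2e^{\mathrm i\varphi}\big(\cos\varphi-\cos(\theta-\psi)\big).$$

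Thus $B_1\perp B_2$ means that $\cos\varphi\int\tilde\rho=\int\cos(\theta-\psi)\tilde\rho$. An inequality of Fejér (1916) states that $|\int e^{\mathrm i\theta}\tilde\rho|\le\cos\frac{\pi}{D+2}\int\tilde\rho$ for a nonnegative trigonometric polynomial of degree at most $D$. Hence $\varphi\ge\pi/N$. □

**Lemma 4.3** *Let $E=E_{t-1}$. For every weight and $0\le k<t$,*

$$(T^{-1})_{kk}\le R_k/E^2,\qquad\det T\le(16\pi^2t)^tE^{2t}/\Delta_t^2 .$$

*Proof* Let $p_k^\pm$ be the coefficients of $z\Phi_{t-1}\pm\Phi_{t-1}^*$. Comparing coefficients of $z^k\bar\zeta^k$ in (9) gives

$$E^2\big((T^{-1})_{kk}-(T^{-1})_{k-1,k-1}\big)=-p_k^+p_k^-\le\beta_k^2,$$

by Lemmas 4.1 and 4.2. The subtracted entry is zero for $k=0$. The diagonal of $T^{-1}$ is invariant under $k\mapsto t-1-k$, because $T$ is symmetric Toeplitz. Summation proves the first bound.

For the second, let $m=t-1$ and take $\alpha$ from (8). Choose $\epsilon=\pm1$ with $\epsilon\alpha\ge0$, and put

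$$B=z\Phi_{m-1}-\epsilon\Phi_{m-1}^*=\Phi_m+(\alpha-\epsilon)\Phi^*_{m-1}.$$

Then $\|B\|_\rho^2=E^2+(1-|\alpha|)^2E_{m-1}^2\le2E^2$.

By the Fejér–Riesz theorem, $\rho=|v|^2$ for a polynomial $v$ of degree at most $r$. Let $f=Bv=\sum_{i<N}f_iz^i$, so that $\sum|f_i|^2\le2E^2$. The coefficient of $z^l$ in $B_jv=f/(z-\zeta_j)$ has modulus $|\sum_{i\le l}f_i\zeta_j^i|$. For points at angular distances at least $2\pi/N$, the large sieve inequality (Montgomery and Vaughan 1973) gives

$$\sum_j\Big|\sum_{i\le l}f_i\zeta_j^i\Big|^2\le(l+1+N)\sum_{i\le l}|f_i|^2 .$$

Summing over $0\le l\le N-2$ yields $\sum_j\|B_j\|_\rho^2\le4N^2E^2$. Now (7), Lemma 4.1 and the inequality of arithmetic and geometric means give

$$\Delta_m^2\det T_m\le(4N^2E^2/m)^m .$$

To finish, use $\det T=E^2\det T_m$ and $\Delta_t=\Delta_ms_1\cdots s_m\le\Delta_m(2\pi m/N)^m$. □

The determinant and the diagonal of the inverse also appear in a conditional upper bound of Krishna and Krishnapur (2016, Sect. 6). Here they give a lower bound.

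**Theorem 4.4** *Let $S$ be a centered Gaussian vector satisfying (6). Put $\delta_k=E/\sqrt{tR_k}$ and $Q=\prod_k[-\delta_k,-\delta_k/2]$. Then $x^\top T^{-1}x\le t$ on $Q$, and*

$$\mathbb P(S\in Q)\ge c^tF .$$

*Proof* For $x\in Q$, the triangle inequality and Lemma 4.3 give

$$(x^\top T^{-1}x)^{1/2}\le\sum_k\delta_k\sqrt{(T^{-1})_{kk}}\le\sqrt t .$$

So the density of $S$ on $Q$ is at least $(2\pi e\kappa)^{-t/2}(\det T)^{-1/2}$. Multiplying by the volume of $Q$ and using Lemma 4.3 again,

$$\mathbb P(S\in Q)\ge c^t\,t^{-t}\Delta_t\prod_kR_k^{-1/2}.$$

Lemma 3.4 and (4) complete the proof. □

**Corollary 4.5** *For noise of range $r$, and for sliding windows, every $(\mathbf w,b)$ has $\operatorname{err}(\mathbf w,b)\ge c^tF$.*

*Proof* Some label $y$ has $yb\le0$. A trial with this label is an error whenever $yS\in Q$. If the scores vanish identically, the error is at least $1/2$. This suffices, since Theorem 4.4 implies $F\le K^t$. □

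## 5 A selection method

### 5.1 The arc filter

The zeros of (3) give equality in Lemma 4.1. We therefore look for a weight that has them as its quadrature nodes. Define the *arc filter*

$$w^*(z)=\prod_{j=1}^r\big(z-e^{\mathrm i\pi(2j-r-1)/N}\big)=\sum_{j=0}^r(-1)^{r-j}{r\brack j}z^j .$$

Let $\mathbf w^*$ apply it to the first channel and ignore the others. In this section $\rho=|w^*|^2$ and $B=\sum_{k=0}^t\beta_kz^k$.

The zeros $\zeta_j$ of $B$ have arguments $\pi(r+2j-1)/N$ for $j=1,\dots,t$. Together with the zeros of $w^*$ they form a regular $N$-gon, and $Bw^*=z^N+(-1)^r$. The same splitting into two arcs occurs in the inequalities of Boyd (1992) for norms of polynomial factors.

**Lemma 5.1** *We have $\det T=N^t/\Delta_t^2$. Moreover, the polynomial $a(z)=\sum_{k<t}a_kz^k$ has norm $\sigma=\|a\|_\rho\le N\sqrt{2t/r}$.*

*Proof* The coefficient vectors of $B_jw^*=\sum_{l<N}\zeta_j^{N-1-l}z^l$ are orthogonal and have squared length $N$. So (7) gives the determinant.

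By the definition of $a_k$, we have $(z-1)a=2zB'-tB$. For $\zeta\ne1$ on the unit circle,

$$\frac{z-1}{(z-\zeta)(1-\bar\zeta)}=\frac z{z-\zeta}+\frac1{\zeta-1}.$$

The zeros are invariant under conjugation, so $\sum_j1/(\zeta_j-1)=-t/2$. Summing the identity over them gives $a=2\sum_jB_j/(1-\bar\zeta_j)$. Hence $\sigma^2=4N\sum_j|1-\zeta_j|^{-2}$.

The angular distances from the zeros to $1$ are $\pi(r+1+2i)/N$ for $0\le i<t/2$, and each occurs at most twice. The corresponding chord has length at least $2(r+1+2i)/N$. By the convexity of $x^{-2}$,

$$\sum_j|1-\zeta_j|^{-2}\le\frac{N^2}2\sum_{0\le i<t/2}\frac1{(r+1+2i)^2}\le\frac{N^2}4\int_r^{N+1}\frac{dx}{x^2}\le\frac{Nt}{2r}.\qquad\square$$

Thus a combination of the scores with positive coefficients has small variance, and the scores can all be negative only if they are all small. Feldheim et al. (2020) use this principle for processes with a spectral gap.

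**Lemma 5.2** *For sliding windows, let $\mathbf w^\circ=(a(1)/\sigma)\mathbf w^*$ and $M=\max_{0\le k<t}\langle\mathbf w^\circ,\mathbf x_k\rangle$. For every real $u$,*

$$\mathbb P(M\le u)\le K^tFe^{u\sqrt t},\qquad\mathbb E(u-M)_+^2\le K^tFe^{u\sqrt t}.$$

*Proof* Let $S$ be the scores of $\mathbf w^*$ and put $v_k=\sigma u/a(1)-S_k$. Then $M\le u$ means that all $v_k\ge0$. With $\ell=\sum_k a_kv_k/\sigma$ we have $\sum_k a_kS_k=\sigma(u-\ell)$. Cauchy–Schwarz gives $S^\top T^{-1}S\ge(u-\ell)^2$. By (6), the density of $v$ is at most

$$(\det T)^{-1/2}e^{-(u-\ell)^2/(2\kappa)}\le(\det T)^{-1/2}e^{\kappa t/2+(u-\ell)\sqrt t}.$$

Integrating over $v\ge0$ yields

$$\mathbb P(M\le u)\le e^{\kappa t/2+u\sqrt t}\,\frac{\Delta_t}{N^{t/2}}\prod_k\frac{\sigma}{a_k\sqrt t}.$$

Lemmas 3.4 and 5.1 and (4) give the first bound. The second follows from $\mathbb E(u-M)_+^2=\int_0^\infty2x\,\mathbb P(M\le u-x)\,dx$. □

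**Theorem 5.3** *For all $r\ge1$, $t\ge2$ and any number of channels, sliding windows satisfy*

$$c^tF(r,t)\le\inf_{\mathbf w,b}\operatorname{err}(\mathbf w,b)\le\operatorname{err}(\mathbf w^*,0)\le K^tF(r,t).$$

*With absolute constants, each of the following also lies between $c^tF$ and $K^tF$:*

1. *the infimum of the selective error over all dimensions, all noise of range $r$ and all hyperplanes;*
2. *the infimum of $\mathbb P(S_0>0,\dots,S_{t-1}>0)$ over all centered, $r$-dependent, stationary Gaussian sequences of positive variance.*

*Proof* The lower bounds are Theorem 4.4 and Corollary 4.5. The upper bounds are Lemma 5.2 with $u=0$, applied to white noise for the last two statements. □

The error therefore has the three forms listed in Proposition 3.3. For $t=3$, the window size used by Seref et al. (2008), it has order $r^{-3}$, compared with $1/8$ for independent vectors. Additional channels do not change this order.

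### 5.2 Direct selection with a fixed filter

The direct selection method of Seref et al. (2008) keeps the vector with the best score under a trained hyperplane. Using the arc filter for that hyperplane gives a rule that treats each trial separately.

**Algorithm 1** Arc selection

> **for** $i=1$ to $n$ **do**
>
> $\quad k_i\Leftarrow\arg\max_k\ y_i\langle\mathbf w^*,\mathbf x_{i,k}\rangle$
>
> **end for**
>
> **return** $\mathbf x_{1,k_1},\dots,\mathbf x_{n,k_n}$

## 6 Results for finite samples

In this section the data are $n$ independent noise trials made of sliding windows.

### 6.1 The trained classifier

The optimization problem (1) attains the bound of Theorem 5.3 without being given the filter.

**Theorem 6.1** *Fix $r,t,h$ and $C>0$, and let $(\mathbf w_n,b_n)$ solve (1). Almost surely, for all sufficiently large $n$,*

$$c^tF\le\operatorname{err}(\mathbf w_n,b_n)\le K^tF .$$

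*Proof* The lower bound is Corollary 4.5. Put $M_i=\max_ky_i\langle\mathbf w^\circ,\mathbf x_{i,k}\rangle$. Every training error costs at least $C/2$ in (1). Comparison with $(\mathbf w^\circ,0)$ bounds the fraction of training errors by

$$\frac{\|\mathbf w^\circ\|^2}{Cn}+\frac1n\sum_i(1-M_i)_+^2 .$$

By Lemma 5.2, the limit is at most $K^tF$. The error events are intersections of $t$ halfspaces in the variables $(y\mathbf x_0,\dots,y\mathbf x_{t-1},y)$. They form a class of finite VC dimension, so their frequencies converge uniformly to their probabilities. □

### 6.2 Perfect separation

The arc filter fails on at most $K^tnF$ trials on average. A small correction can repair a number of failures proportional to the dimension. The conic argument below follows those of Candès and Sur (2020) and Montanari et al. (2021).

**Theorem 6.2** *The selection of Algorithm 1 is separable with probability at least $1-K^tnF/d$.*

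*Proof* Multiply each record by its label, which preserves its law, and take $b=0$. By Lemma 5.2, some $M_i$ is nonpositive with probability at most $K^tnF$. This proves the claim when $d<4t$, so assume $d\ge4t$.

Consider the vectors $\mathbf v$ for which $\langle\mathbf v,\mathbf x_k\rangle$ is uncorrelated with $\langle\mathbf w^\circ,\mathbf x_l\rangle$ for all $0\le k,l<t$. By stationarity these are $2t-1$ linear conditions. They define a subspace of dimension $D\ge d/2$. Choose a basis $\mathbf v_1,\dots,\mathbf v_D$ of it that is orthonormal for $\operatorname{Cov}\mathbf x_0$.

The indices $k_i$ depend only on the scores of $\mathbf w^\circ$. Hence the $n\times D$ matrix $G=(\langle\mathbf v_j,\mathbf x_{i,k_i}\rangle)_{i,j}$ is standard Gaussian and independent of $\mathbf M=(M_i)$. It suffices to solve $\mathbf M+Gx>0$. By linear programming duality, this fails exactly when $G^\top\lambda=0$ for some $\lambda$ in

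$$\Lambda=\{\lambda\in\mathbb R^n:\ \lambda\ge0,\ \|\lambda\|=1,\ \langle\lambda,\mathbf M\rangle\le0\}.$$

This set is empty unless some $M_i\le0$.

Condition on $\mathbf M$, and suppose that $\Lambda$ is nonempty. Let $Z\in\mathbb R^n$ and $g\in\mathbb R^D$ be standard Gaussian vectors. The inequality of Gordon (1988) states that

$$\mathbb E\min_{\Lambda}\|G^\top\lambda\|\ge\mathbb E\|g\|-\mathbb E\max_\Lambda\langle\lambda,Z\rangle .$$

On $\Lambda$ we have $\langle\lambda,Z\rangle\le\langle\lambda,Z-\mathbf M\rangle\le\|(Z-\mathbf M)_+\|$. So the right side is at least $\sqrt{D/2}-\sqrt V$, where $V=\sum_i\mathbb E_Z(Z_i-M_i)_+^2$. The minimum is a 1-Lipschitz function of $G$. If $V\le D/8$, Gaussian concentration shows that it vanishes with probability at most $e^{-D/16}$.

Lemma 5.2 and $\mathbb Ee^{Z_1\sqrt t}=e^{t/2}$ give $\mathbb EV\le K^tnF$. By Markov's inequality, the total failure probability is at most $K^tnF(8/D+e^{-D/16})$. □

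### 6.3 The limit of separation

A general VC bound would lose a factor $\log(1/F)$ in the converse. We avoid this loss by normalizing hyperplanes by $E_{t-1}$. Let $W$ be the set of nonzero $\mathbf w\in\mathbb R^d$ whose weight has $E_{t-1}=1$. Every nonzero vector has a positive multiple in $W$. Put

$$\gamma=2^{-t-1}t^{-1/2},\qquad\varepsilon=\gamma/(4t\sqrt\kappa).$$

**Lemma 6.3** *The set $W$ contains a Euclidean $\varepsilon$-net with at most $\exp(Kt^4d)$ points.*

*Proof* Let $\mathbf w\in W$. By (8), $E_m\ge1$ for all $m<t$. Lemma 4.3 and $s_j\ge1/N$ give

$$\|\mathbf w\|=E_0\le\sqrt{\det T}\le R:=(4\pi\sqrt t)^tN^{t^2}.$$

The polynomial $\Phi_{t-1}$ satisfies $\|\Phi_{t-1}\mathbf w\|=1$. Its zeros are in the unit disc, so the absolute values of its coefficients sum to at most $2^{t-1}$. Round its nonleading coefficients to multiples of $1/(tR)$. The result is a monic polynomial $\Psi$ with $\|\Psi\mathbf w\|\le2$ and absolute coefficient sum at most $2^t$. Since $N\le td$, there are at most $(2^{t+2}tR)^t\le\exp(Kt^4d)$ possible $\Psi$.

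Fix one, and consider the ellipsoid $\{\mathbf v:\|\Psi\mathbf v\|\le2\}$. It contains the ball of radius $2^{1-t}\ge\varepsilon$. In each channel, the top $r+1$ coefficients of $\Psi\mathbf v$ are a unit triangular transform of the coefficients of $\mathbf v$. So the volume of the ellipsoid is at most that of a ball of radius $2$.

Balls of radius $\varepsilon/2$ centered in the ellipsoid lie in its dilation by $3/2$. Comparing volumes, it contains at most $(6/\varepsilon)^d$ points at mutual distances at least $\varepsilon$. A maximal subset of $W$ with such distances is therefore the required net. □

**Theorem 6.4** *If $n\ge K^td/F$, then a separable selection exists with probability at most $\exp(-c^tnF)$.*

*Proof* Let $p=c^tF$ be the bound in Theorem 4.4, and put $L=\lfloor np/4\rfloor$. By the choice of $K$, we may assume that $L$ exceeds any fixed multiple of $t^4d$. In particular $L\ge hN$.

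Fix a net point $\mathbf w_0$ and a label $y$. Call trial $i$ a *witness* if $y_i=y$ and $(y\langle\mathbf w_0,\mathbf x_{i,k}\rangle)_k$ lies in the box $Q$ of Theorem 4.4. Since $R_k\le4^t$, all these signed scores are then at most $-\gamma$. Each trial is a witness with probability at least $p/2$. By Chernoff's bound, there are at least $L$ witnesses except with probability $e^{-L/4}$.

Condition on all labels and all scores of $\mathbf w_0$. Let $Y$ be the $L\times hN$ matrix of the records of the first $L$ witnesses. After whitening, each row is a fixed vector plus a projection of an independent standard Gaussian vector, and the projection is the same for all rows. The fixed vector has squared length $S^\top(\operatorname{Cov}S)^{-1}S\le t$, by Theorem 4.4.

A standard Gaussian $L\times hN$ matrix has operator norm at most $2\sqrt L+\sqrt{hN}$, except with probability $e^{-L/2}$. Outside this event,

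$$\|Y\|\le\sqrt\kappa\,(\sqrt{tL}+3\sqrt L)\le4\sqrt{\kappa tL}.\tag{10}$$

By Lemma 6.3, with probability at least $1-e^{-L/8}$, every net point has $L$ witnesses of each label that satisfy (10).

On this event, suppose that $(\mathbf w,b)$ separates some selection. Both labels occur, so $\mathbf w\ne0$ and we may assume $\mathbf w\in W$. Choose $y$ with $yb\le0$, and a net point $\mathbf w_0$ within distance $\varepsilon$ of $\mathbf w$. Every corresponding witness has an index $k$ with $y\langle\mathbf w-\mathbf w_0,\mathbf x_{i,k}\rangle>\gamma$. For each $k$, the vectors $\mathbf x_{i,k}$ of the $L$ witnesses form a submatrix of $Y$. Therefore

$$L\gamma^2<\sum_{i,k}\langle\mathbf w-\mathbf w_0,\mathbf x_{i,k}\rangle^2\le t\varepsilon^2\|Y\|^2\le16\kappa t^2\varepsilon^2L=L\gamma^2,$$

a contradiction. □

Theorems 6.2 and 6.4 place the threshold for separability at $e^{O(t)}d/F$, uniformly in $r$ and $h$. Proposition 3.3 gives the following special case.

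**Corollary 6.5** *Fix $t$ and $\kappa$, and put $n^*=h\,r^{1+t(t-1)/2}$. The probability that $n$ noise trials admit a separable selection tends to $1$ if $n/n^*\to0$, and to $0$ if $n/n^*\to\infty$.*

This affects cross-validation performed after selection. A maximum margin hyperplane is determined by at most $d+1$ points, so a hard margin SVM makes at most $d+1$ leave-one-out errors on a separable sample. With one channel, three shifts and $d\ll n\ll d^4$, its leave-one-out accuracy on the output of Algorithm 1 therefore tends to $1$ in probability, although the labels are independent of the recordings.

## 7 Conclusion

The chance level of selective classification depends on the temporal structure of the sets as well as on their size. For hyperplanes on sliding windows, the least error is the sine product (2), and the number of separable noise trials is $d/F$, both up to a factor $e^{O(t)}$. No stationary Gaussian noise of range $r$ permits a smaller error, up to the same factor. The selective SVM attains this error, and a fixed selection rule followed by an ordinary hard margin SVM attains the separation threshold.

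We have not determined the base of the factor $e^{O(t)}$. Our results concern linear classifiers, so they do not predict the numerical baseline that Seref et al. (2008) measured with nonlinear iterative elimination. Polynomial kernels lie between the linear case and the unrestricted case of Alon and Feldheim (2014), and we leave their chance level open.
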